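# Learning Linear Autoregressive Rankers: A Threshold at Confidence One Half for Short DocIDs, Assuming Local Pseudorandom Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Autoregressive Ranking (ARR) orders documents by the probability that a language model generates their identifiers (docIDs). Earlier work shows which rankings such a model can represent and proposes losses for training it on ranked lists. We ask when any efficient procedure can learn from those lists. We study models whose logits are linear in frozen features, with lists produced without noise by a teacher of the same form.

Call the teacher $\theta$-confident if each of its top $k$ documents carries at least a $\theta$ fraction of the probability left by those above it. For docIDs of any fixed length, we give a polynomial-time learner that narrows each of these documents down to $\lfloor 1/\theta\rfloor$ candidates, given its predecessors. For $\theta>1/2$ it predicts the whole top-$k$ list. Assuming local pseudorandom generators, and for noninteger $1/\theta$, the resulting accuracy $1/\lfloor 1/\theta\rfloor$ is optimal in the worst case, even with two-token docIDs and complete rankings as supervision. Under the same assumption, no constant $\theta<1$ suffices when lists and docIDs are both long. We also give a listwise loss that is convex in the logits and learns every sufficiently confident teacher.

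## 1 Introduction

A generative retrieval model gives each document a docID of several tokens and ranks documents by their generation probability (Tay et al., 2022). Rozonoyer et al. (2026) call this **Autoregressive Ranking (ARR)** and compare it with **Dual Encoders (DEs)** and **Cross Encoders (CEs)**. They show that an idealized ARR of fixed hidden dimension can represent every ordering of a corpus, whereas a DE needs dimension linear in the corpus size. For training they propose SToICaL, a loss that converts ranks into weights and soft targets for next-token prediction.

These two contributions leave a question between them: *if an ARR can represent the rankings in the data, can any efficient training procedure learn them?* To isolate the effect of generating token by token, we freeze the backbone and train a linear output layer. DEs and CEs can then be learned from rankings by linear programming. An ARR can be learned from documents *sampled* from its distribution, because next-token prediction is convex.

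Learning an ARR from *rankings* is different. Every token contributes a softmax normalizer, so comparing two documents amounts to evaluating a network with a hidden layer. On the other hand, the hidden units correspond to other documents, and their positions in the ranking may reveal them.

We show that the outcome is governed by the teacher's **confidence** $\theta$, the least share of the remaining probability held by one of its top $k$ documents. Let $L$ be the docID length and $h=\min(k,L)$. The first two results below concern noiseless lists from a teacher with linear logits.

- **We give a polynomial-time learner for every fixed $\theta$ and $h$.** Given the documents ranked so far, it narrows the next one down to $\lfloor1/\theta\rfloor$ candidates on all but an $\varepsilon$ fraction of queries. For $\theta>1/2$ it therefore predicts the entire list. The query distribution is arbitrary, and the weights may be exponentially large.

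- **We prove matching hardness, assuming local pseudorandom generators.** For $L\ge2$ and noninteger $1/\theta$, no efficient learner of any form guarantees accuracy above $1/\lfloor1/\theta\rfloor$. For example, one document can have probability above $0.49$ and every other document probability below $0.01$, yet a learner trained on complete rankings finds it essentially only half the time. When $h$ is unbounded, learning is hard at every constant $\theta<1$.

- **We derive a convex rank-aware loss.** It extends next-token prediction to ranked lists and applies to any architecture. A value below $\ln2$ certifies that zero-temperature beam search returns the list. For linear teachers it yields an efficient learner when $h\le\rho\ln\rho$, where $\rho=\theta/(1-\theta)$. Under the same hardness assumption, this order of growth cannot be improved.

## 2 Related Work

**Learning to Rank.** For a linear scoring function, each comparison is a linear constraint. This underlies ranking SVMs (Joachims, 2002) and efficient learning from noiseless comparisons (Ge et al., 2024). ListMLE (Xia et al., 2008) fits the Plackett–Luce likelihood of a list. SToICaL and RankGR (Fu et al., 2026) bring rank supervision to generative retrieval and evaluate it empirically. *Our lower bounds apply to every loss and architecture that is trained and evaluated in polynomial time.*

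**Learning Autoregressive Models.** Rohatgi et al. (2025) study the same linear models under sampled supervision, where learning is efficient in the well-specified case and faces computational barriers under misspecification. Joshi et al. (2025) and Doron-Arad et al. (2026) prove hardness when intermediate tokens are hidden. Huang et al. (2024) note that greedy decoding finds any sequence of probability above $1/2$, which handles our problem for $k=1$ and $\theta>1/2$. *In our hard instances the model is well specified, and every token and rank is observed. Our algorithm handles ranks beyond the first, where the constraints are no longer convex.*

**Training for Beam Search.** Zhuo et al. (2020), Wu et al. (2025) and Trauger and Tewari (2025) study the errors that decoding makes even with exact probabilities. Xu et al. (2009) identify NP-hard cases of fitting a linear beam-search heuristic. Section 4 uses two existing ideas: scoring a prefix by its best completion (Zhuo et al., 2020), and measuring a token against the best available token (Cohen and Beck, 2019). *Our hard teachers are decoded exactly by a beam of constant width, so the obstacle lies in learning.*

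**Proof Techniques.** Clearing the denominators of a rational approximation goes back to Beigel et al. (1995) and, in learning, to Klivans et al. (2004). Online learning of halfspaces by cutting planes is due to Maass and Turán (1994). Our hardness assumption and query encoding follow Daniely and Vardi (2021). *The new ingredients are a polynomial test that safely removes a prefix from a beam, and constructions that conceal the hidden layer from a complete ranking.*

## 3 The Complexity of Learning to Rank

Let $\mathcal D\subseteq[V]^L$ be the set of docIDs, with shorter ones padded and $|\mathcal D|>k$. Their prefixes are the *nodes* of a tree whose root is the empty prefix.

**Definition 3.1 (Linear ARR).** A known feature map assigns a vector $\psi(q,v)\in\mathbb Z^n$ to each query $q$ and nonroot node $v$. Weights $w\in\mathbb R^n$ define logits $z_v=\langle w,\psi(q,v)\rangle$. For a child $v$ of $u$,
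$$P(v\mid u)=\frac{e^{z_v}}{\sum_{v'\text{ child of }u}e^{z_{v'}}},\qquad P(v)=P(u)\,P(v\mid u),$$
and the root has probability one. All entries of $w$ and $\psi$ are at most $2^b$ in absolute value.

This includes training the token embedding matrix on a frozen backbone with constrained decoding. We assume that children and features can be computed in polynomial time.

**Definition 3.2 (Confident Teacher).** A *teacher* is a linear ARR, with weights $w^*$, that has no ties among its $k+1$ largest document probabilities. For a query, let $d_1,d_2,\ldots$ be its ranking and let $R_r=1-\sum_{i<r}P(d_i)$. The teacher is **$\theta$-confident** if, for every query,
$$P(d_r)\ge\theta R_r\qquad(r=1,\ldots,k).$$

Equivalently, each term $\ell_r=-\ln(P(d_r)/R_r)$ of its ListMLE loss is at most $\ln(1/\theta)$.

**Definition 3.3 (Efficient Learner).** A learner receives independent queries from an unknown distribution, each with the list $(d_1,\ldots,d_k)$. It outputs a prediction rule, which need not be an ARR. It is **efficient** if training and prediction take time polynomial in $n,b,V,k,L,1/\varepsilon$ and $\log(1/\delta)$, where $\varepsilon$ is the error parameter and $\delta$ the failure probability.

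### 3.1 Learning Dual and Cross Encoders

Three baselines rank by a score $\langle w,\psi(q,d)\rangle$: an inner-product DE with a frozen query encoder, a CE with a frozen backbone and linear head, and an ARR with one-token docIDs. The following standard fact needs no confidence assumption.

**Proposition 3.1 (Linear Scores Are Learnable).** *Strictly ordered top-$k$ lists of a linear score can be learned to error $\varepsilon$ in time polynomial in $n,b,|\mathcal D|,1/\varepsilon$ and $\log(1/\delta)$.*

*Proof.* A sample of $m$ lists imposes homogeneous strict linear inequalities on $w$, which linear programming solves. At most $m|\mathcal D|^2$ hyperplanes are involved, and they produce $O(m|\mathcal D|^2)^n$ sign patterns. The bound for consistent hypotheses (Blumer et al., 1989) gives a polynomial sample size. ∎

### 3.2 Learning Autoregressive Rankers

We now turn to docIDs of several tokens. The theorems of this section are proved in Appendix A.

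**Theorem 3.1 (Efficient Shortlisting).** *Fix $\theta\in(0,1)$ and $h\ge1$. There is an efficient learner for $\theta$-confident teachers with $\min(k,L)\le h$ that, with probability at least $1-\delta$, outputs a rule with the following property. On at least a $1-\varepsilon$ fraction of queries, simultaneously for all $r\le k$, the rule maps $(q,d_1,\ldots,d_{r-1})$ to a set of at most $\lfloor1/\theta\rfloor$ documents containing $d_r$.*

*In particular, if $\theta>1/2$, it computes the exact top-$k$ list from $q$ alone on these queries. The exponent of the running time depends only on $\theta$ and $h$.*

The rule is a beam search of width $G=\lfloor1/\theta\rfloor$. Among any $G+1$ prefixes, the one leading to $d_r$ holds more than an equal share of the probability. Jensen's inequality turns this into $G+1$ scores that sum to zero, with the correct one positive.

These scores still contain the normalizers on the paths to earlier documents. At those nodes the list identifies a child of large probability, so the other logits exceed its logit by at most a constant. On this one-sided domain the normalizer has a rational approximation whose degree is independent of the weights. The problem then becomes linear in the monomials of $w^*$.

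For the converse we use Assumption 2.1 of Daniely and Vardi (2021), which concerns the generator of Goldreich (2000).

**Assumption 3.1 (Local Pseudorandom Generators).** For every $s>1$ there are a constant $t_0$ and a predicate $\Phi:\{0,1\}^{t_0}\to\{0,1\}$ with the following property. Draw a uniform seed $\zeta\in\{0,1\}^{n_0}$ and $n_0^s$ independent uniform tuples $S_i$ of $t_0$ distinct indices. Given the tuples, no randomized polynomial-time algorithm distinguishes the bits $\Phi(\zeta_{S_i})$ from uniform bits with advantage above $1/3$.

**Definition 3.4 (Hard Family).** Consider a family of teachers and query distributions with a fixed corpus, $b=O(1)$ and growing $n$. It is **$(G,s,\varepsilon)$-hard** if, for every $j<G$, no polynomial-time learner achieves the following on every member with probability at least $2/3$. From $O(n^s)$ queries with their *complete* rankings, it outputs a polynomial-time rule that, given $(q,d_1,\ldots,d_{k-1})$, makes $j$ guesses containing $d_k$ with probability at least $j/G+\varepsilon$.

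**Theorem 3.2 (Hardness Below One Half).** *Suppose Assumption 3.1 holds. Let $G\ge2$ be an integer and $0<\theta<1/G$. For all $k\ge1$, $L\ge2$, $s\ge1$, $\varepsilon>0$ and $K\ge2$, there is a $(G,s,\varepsilon)$-hard family of $\theta$-confident teachers. These teachers satisfy $P(d_k)\ge K\,P(d_{k+1})$, and beam search of width $k+G-1$ finds their top $k$ documents.*

The construction lowers the probability of a document by giving it heavy siblings. Each sibling is split into a block of many documents. A block can then affect the normalizer greatly while none of its members ever changes rank.

**Corollary 3.1 (Optimal Efficient Accuracy).** *Suppose Assumption 3.1 holds. Fix $k\ge1$, $L\ge2$ and $\theta\in(0,1)$ with $1/\theta$ not an integer. Over efficient learners for $\theta$-confident teachers, the supremum of the worst-case accuracy in predicting $d_k$ from $(q,d_1,\ldots,d_{k-1})$ is $1/\lfloor1/\theta\rfloor$.*

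*Proof.* A uniform guess from the shortlist of Theorem 3.1 approaches this value. Conversely, on any fixed corpus with $b=O(1)$, an efficient learner uses $O(n^s)$ examples for some $s$ independent of the corpus. If $G=\lfloor1/\theta\rfloor\ge2$, apply Theorem 3.2 with this $s$. ∎

The restriction on $h$ in Theorem 3.1 is also necessary.

**Theorem 3.3 (Hardness for Long Lists and Long DocIDs).** *Suppose Assumption 3.1 holds. For every $s\ge1$ and $\varepsilon>0$ there is a constant $C$ with the following property. Let $\theta\in[1/2,1)$, $\rho=\theta/(1-\theta)$ and $h\ge C\rho\ln(e\rho)$. Then there is a $(2,s,\varepsilon)$-hard family of $\theta$-confident teachers with $V=2$ and $k=L=h$.*

***Remark:*** *These obstacles are computational. Each hard family has $2^{O(n)}$ members in dimension $n$, so $O(n)$ rankings give small constant error to a learner with unlimited time. For $k=1$, the teachers of Theorem 3.2 are also easy to learn from clicks drawn from $P$. Stochastic gradient descent on the convex next-token loss makes the average KL divergence small in polynomial time. Since $P(d_1)-P(d_2)\ge\theta/2$, Pinsker's inequality then gives the correct top document on most queries.*

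For a linear score, scaling up $w$ raises the confidence toward one without changing the ranking. For an ARR, scaling can change the ranking, so confidence restricts the task itself. **For noiseless linear teachers with any fixed docID length $L\ge2$, top-$k$ lists are efficiently learnable above confidence one half and, under Assumption 3.1, are not efficiently learnable below it.**

## 4 A Convex Rank-Aware Training Loss

The learner of Theorem 3.1 has a large exponent and does not output an ARR. We now give a loss on ordinary token logits that succeeds at higher confidence. In this section the logits may come from any network.

### 4.1 Linearizing the Prefix Tree

Fix a list $(d_1,\ldots,d_k)$. At step $r$, call a node **listed** if it is the root or a prefix of one of $d_1,\ldots,d_{r-1}$. An **exit** is an unlisted child of a listed node. Write $\mathcal E_r$ for the set of exits and $e_r$ for the exit that leads to $d_r$.

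For a proper prefix $u$ of a document in the list, let $u^+$ be the child leading to the earliest such document. If $\operatorname{pa}(v)$ denotes the parent of $v$, define the linear function
$$A(e)=\sum_{v\text{ on the path to }e}\bigl(z_v-z_{\operatorname{pa}(v)^+}\bigr).$$
Paths exclude the root and include their endpoint. The loss selects an exit and then completes its docID by next-token prediction:
$$\mathcal L(z)=\sum_{r=1}^k\Bigl[\ln\sum_{e\in\mathcal E_r}\exp A(e)-A(e_r)-\ln P(d_r\mid e_r)\Bigr].\tag{1}$$

It is convex in $z$ and needs only the $k$ teacher-forced docIDs. It equals the next-token loss when $k=1$, and ListMLE when $L=1$.

For decoding, run beam search with the score
$$S(u)=\sum_{v\text{ on the path to }u}\Bigl(z_v-\max_{v'\text{ child of }\operatorname{pa}(v)}z_{v'}\Bigr).$$
This is the limit of $\beta^{-1}\ln P(u)$ when all logits are multiplied by $\beta\to\infty$, so we call the procedure *zero-temperature beam search*.

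### 4.2 Guarantees and Limits

Say that $z$ **separates** the list if every softmax in (1) has its unique maximum at the correct choice. That is, for every $r$, the exit $e_r$ uniquely maximizes $A$ on $\mathcal E_r$, and every later token of $d_r$ has a larger logit than its siblings. These are at most $k^2LV$ strict linear inequalities.

**Proposition 4.1 (Guarantees for the Loss).** *For any logits and any list:*

1. *If $\mathcal L(z)<\ln2$, then $z$ separates the list.*
2. *If $z$ separates the list, then zero-temperature beam search of width $k$ returns it, and $\mathcal L(\beta z)\to0$ as $\beta\to\infty$.*
3. *$\mathcal L(z)\le k\sum_{r\le k}\ell_r$, where $\ell_r$ are the ListMLE terms of $z$ on this list.*
4. *If $z$ is $\theta$-confident on the list and $\theta^{h+1}>1-\theta$, with $h=\min(k,L)$, then $z$ separates the list.*

Parts 1–3 give a guarantee for noisy data. Let $\mathrm{OPT}$ be the infimum of the expected ListMLE loss over a model class. Any model within $\varepsilon$ of the infimum of the expected loss (1) over that class returns a wrong list with probability at most $(k\,\mathrm{OPT}+\varepsilon)/\ln2$.

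**Corollary 4.1 (Learning at High Confidence).** *The top-$k$ lists of $\theta$-confident teachers with $\theta^{h+1}>1-\theta$ are efficiently learnable, with an exponent independent of $\theta$ and $h$. The condition holds whenever $h\le\rho\ln\rho$, where $\rho=\theta/(1-\theta)$.*

*Proof.* The separation inequalities are linear in $w$ and hold at $w^*$. Solve them on a sample and count sign patterns as in Proposition 3.1. For the last claim, $h\ln(1/\theta)=h\ln(1+1/\rho)<h/\rho\le\ln\rho$. ∎

By Theorem 3.3, under Assumption 3.1 no fixed exponent is possible once $h/(\rho\ln(e\rho))$ is unbounded. For short docIDs, a convex guarantee of this kind cannot extend all the way to one half.

**Proposition 4.2 (A Limit of Convex Losses).** *Let $\theta=0.51$ and $k=L=2$. There is a corpus of three documents on which no decoder, loss convex in the logits, and level $c$ have both of the following properties: every $\theta$-confident logit vector has loss below $c$ on its own list, and loss below $c$ on a list implies that the decoder returns that list.*

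*Proof.* Let $A_1,A_2$ share a first token $A$, and let $B$ have its own. Use the logit differences $x=\ln(P(B)/P(A))$ and $y=\ln(P(A_2)/P(A_1))$. Then $P(B)/P(A_2)=e^{x-y}(1+e^y)$.

The point $(e^x,e^y)=(1/3,8/17)$ gives $A_1,B,A_2$ the probabilities $0.51,0.25,0.24$. It is $\theta$-confident for $(A_1,B)$, and so is $(e^x,e^y)=(1.08\eta,\eta)$ for small $\eta$. At the midpoint of these two logit vectors, as $\eta\to0$,
$$P(A_1)\to1,\qquad P(B)/P(A_2)\to\sqrt{0.765}<49/51.$$
For small $\eta$ the midpoint is therefore $\theta$-confident for $(A_1,A_2)$. It would have loss below $c$ on two different lists. ∎

## 5 Conclusion

For linear ARRs with docIDs of fixed length and noiseless lists, we determined the best accuracy that efficient learning can guarantee, assuming local pseudorandom generators. It is $1/\lfloor1/\theta\rfloor$ for $L\ge2$ and noninteger $1/\theta$. A second docID token can thus make a representable ranking task intractable, whatever loss is used. Confidence above one half restores tractability, and at higher confidence a convex extension of next-token prediction suffices.

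The lower bounds are worst-case statements. We leave open the boundary cases where $1/\theta$ is an integer and the best exponent in Theorem 3.1. We have not evaluated the loss (1) experimentally.

## Appendix A: Proofs

### A.1 Proof of Theorem 3.1

Set $G=\lfloor1/\theta\rfloor$ and $\gamma=\ln((G+1)\theta)>0$. In this subsection, constants may depend on $\theta$ and $h$. Listed nodes and exits are as in Section 4.1.

**Lemma A.1 (Elimination Test).** *Suppose we are given a query, distinct documents $d_1,\ldots,d_{r-1}$ with $r\le k$, and a set $C$ of $G+1$ unlisted nodes, none a prefix of another. In polynomial time we can compute integer polynomials $Q_c(w)$, $c\in C$, of degree at most a constant $D$, such that:*

1. *$\sum_{c\in C}Q_c$ is the zero polynomial.*
2. *If $d_1,\ldots,d_{r-1}$ are the teacher's first documents and $c^*\in C$ is a prefix of $d_r$, then $Q_{c^*}(w^*)\ge1$.*

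*Proof.* The construction uses only the given data. In its analysis we assume the hypothesis of part 2 and evaluate logits at $w^*$.

**Step 1: Restrict the tree.** Keep only the paths to $d_1,\ldots,d_{r-1}$ and to the nodes of $C$. Let $\tilde P$ be obtained by taking each softmax over the kept children only. Removing children increases conditional probabilities, so $\tilde P\ge P$ on every kept node. Hence
$$\sum_{c\in C}\tilde P(c)=1-\sum_{i<r}\tilde P(d_i)\le R_r,\qquad \tilde P(c^*)\ge P(d_r)\ge\theta R_r.$$
The distribution $\pi$ on $C$ proportional to $\tilde P$ therefore has $\pi(c^*)\ge\theta$.

Attach the kept exits, with their kept descendants, to a new root. The resulting tree $\mathcal C$ has leaf set $C$. The distribution $\pi$ is autoregressive on $\mathcal C$, with logits $y_e=\ln\tilde P(e)$ at exits and $y_v=z_v$ elsewhere. If $r=1$, all exits are siblings and we use $y_e=z_e$, which gives the same distribution.

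**Step 2: Form scores that sum to zero.** Let $\nu_v$ be the number of leaves of $\mathcal C$ at or below $v$. Define
$$a_v=y_v-\ln\nu_v,\qquad \bar a_u=\sum_{v\text{ child of }u}\frac{\nu_v}{\nu_u}a_v,\qquad T_c(a)=\sum_{v\text{ on the path to }c}\bigl(a_v-\bar a_{\operatorname{pa}(v)}\bigr),$$
with all paths and parents taken in $\mathcal C$. For every vector $a$,
$$\sum_{c\in C}T_c(a)=\sum_u\ \sum_{v\text{ child of }u}\nu_v(a_v-\bar a_u)=0.\tag{2}$$

By Jensen's inequality, $\ln\sum_{v\text{ child of }u}e^{y_v}\ge\ln\nu_u+\bar a_u$. Thus
$$\ln\pi(v\mid u)\le\ln(\nu_v/\nu_u)+a_v-\bar a_u.$$
Summing along a path gives $\ln\pi(c)\le T_c(a)-\ln(G+1)$, and so $T_{c^*}(a)\ge\gamma$.

Only nodes with at least two children contribute to $T_c$, and $\mathcal C$ has at most $G$ of them. With $\alpha=\gamma/(4G)$, it follows that
$$\|\hat a-a\|_\infty\le\alpha\quad\Longrightarrow\quad T_{c^*}(\hat a)\ge\gamma/2.\tag{3}$$
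It remains to approximate $y_e$ for $r\ge2$, since all other logits are linear in $w$.

**Step 3: Use the list to bound the normalizers.** Let $u$ be a listed internal node of the original tree. Order its listed children $v_1,v_2,\ldots$ by the earliest document they contain, and put $U_j=P(u)-\sum_{i\le j}P(v_i)$.

Suppose $d_i$ is the earliest document below $v_j$. None of $d_1,\ldots,d_{i-1}$ contributes to $U_{j-1}$, so
$$P(v_j)\ge P(d_i)\ge\theta R_i\ge\theta U_{j-1}.$$
Hence $P(v_1)\ge\theta P(u)$ and $U_j\le(1-\theta)^jP(u)$. For every child $v$ of $u$, write $t_v=z_v-z_{v_1}=\ln(P(v)/P(v_1))$. With $\lambda=\lceil\ln(1/\theta)\rceil$, we obtain
$$t_v\le\lambda,\qquad \sum_{j>m}e^{t_{v_j}}\le(1-\theta)^m/\theta\quad(m\ge1).\tag{4}$$

In the restricted tree of Step 1,
$$y_e=\sum_{v\text{ on the path to }e}t_v-\sum_{u\text{ proper prefix of }e}g_u,\qquad g_u=\ln\Bigl(1+\sum_v e^{t_v}\Bigr),$$
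where the last sum runs over the kept children of $u$ other than $v_1$. The term $g_u$ vanishes unless $u$ has at least two kept children. The restricted tree has depth at most $L$ and has $r+G$ leaves. Each path therefore contains at most $H=h+G$ nonzero terms.

Choose a constant $m\ge1$ with $(1-\theta)^m/\theta\le\alpha/(4H)$. By (4), dropping the children $v_j$ with $j>m$ changes $g_u$ by at most $\alpha/(4H)$. At most $p=m+G$ summands remain: $m-1$ listed children and $G+1$ exits.

**Step 4: Approximate by rational functions.** By (4), $x_v=1/(1+\lambda-t_v)$ lies in $(0,1]$. The truncated $g_u$ is a value of
$$F(x_1,\ldots,x_p)=\ln\Bigl(1+\sum_{i=1}^p e^{1+\lambda-1/x_i}\Bigr),$$
where unused arguments are zero and contribute nothing. The function $F$ is continuous on $[0,1]^p$. By the Weierstrass theorem, a fixed polynomial $\Pi$ with rational coefficients approximates it uniformly within $\alpha/(4H)$.

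Replace each nonzero $g_u$ by the corresponding value of $\Pi$. This changes each $y_e$ by at most $\alpha/2$. Also replace $\ln1,\ldots,\ln(G+1)$ by fixed rationals within $\alpha/2$. We obtain rational functions $\hat a_v(w)$ with $\|\hat a(w^*)-a\|_\infty\le\alpha$.

At most $(G+1)Hp$ affine forms $1+\lambda-t_v(w)$ occur as denominators. Let $\Delta(w)$ be their product raised to the power $\deg\Pi$, with $\Delta=1$ if there are none. Then $\Delta(w)\,T_c(\hat a(w))$ is a polynomial of degree at most
$$D=1+(G+1)Hp\deg\Pi.$$
These polynomials sum to zero by (2). Since $\Delta(w^*)\ge1$, (3) shows that the one for $c^*$ is at least $\gamma/2$ at $w^*$.

The affine forms have integer coefficients, and all other rationals used come from a fixed finite set. Multiplying by a suitable constant integer of size at least $2/\gamma$ gives the polynomials $Q_c$. Their degree is constant, so they can be expanded in polynomial time. ∎

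**The prediction rule.** Identify a polynomial of degree at most $D$ with its coefficient vector in $\mathbb R^M$, where $M\le(n+1)^D$. A hypothesis is a vector $\mu\in\mathbb Q^M$. To *prune* a set of candidates, repeat the following until at most $G$ remain: take the first $G+1$ candidates, apply Lemma A.1, and delete the first one with $\langle Q_c,\mu\rangle\le0$. Such a candidate exists by part 1 of the lemma.

Given $(q,d_1,\ldots,d_{r-1})$, start from all exits and prune. Then repeatedly replace every candidate that is not a full docID by its children, and prune again. After at most $L$ rounds and $O((k+G)LV)$ deletions, at most $G$ documents remain. Throughout, the candidates are unlisted and none is a prefix of another. The output contains $d_r$ unless a prefix of $d_r$ was deleted.

**The learner.** Let $\mu^*$ be the vector of monomials evaluated at $w^*$. Then $\langle Q,\mu^*\rangle=Q(w^*)$ and $\|\mu^*\|_\infty\le2^{bD}$.

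On a training example, run the rule for every $r$ with the true predecessors. If some shortlist misses $d_r$, the example identifies a wrongly deleted prefix. Its polynomial satisfies
$$\langle Q,\mu\rangle\le0,\qquad\langle Q,\mu^*\rangle\ge1.$$
All coefficients are bounded by $2^B$ for some polynomially bounded $B$. Every such $Q$ is therefore positive on the ball of radius $2^{-B}/(2M)$ around $\mu^*$, and separates $\mu$ from that ball.

Maintain $\mu$ as the center of an ellipsoid, starting from the ball of radius $2M2^{bD}$ around the origin. Cut with $Q$ after each mistake. The central-cut ellipsoid method with rounding preserves the target ball, reduces the volume by a factor $e^{-1/(5M)}$ per cut, and uses polynomially many bits (Grötschel et al., 1988, Section 3.2). The number of mistakes is thus at most
$$M_0=O\bigl(M^2(B+bD+\log M)\bigr).$$

Following Angluin (1988), stop when the current hypothesis survives $\lceil\varepsilon^{-1}\ln((M_0+1)/\delta)\rceil$ fresh examples. A union bound over the at most $M_0+1$ hypotheses shows that its error exceeds $\varepsilon$ with probability at most $\delta$.

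If $G=1$, run the rule on its own previous outputs. By induction on $r$, it returns the true list on every query where it makes no mistake with the true predecessors. ∎

### A.2 Proof of Theorem 3.2

Both lower bounds use the following reduction.

**Lemma A.2 (Reduction).** *Suppose Assumption 3.1 holds. For all $G\ge2$, $s\ge1$ and $\varepsilon>0$ there are $t$ and a surjection $f:\{0,1\}^t\to[G]$ with the following property. Take any corpus whose logits are affine functions of $\xi\in\{0,1\}^t$. Suppose its complete ranking is strict and depends only on $f(\xi)$, its first $k-1$ documents are constant, and $d_k$ determines $f(\xi)$. Then there is a $(G,s,\varepsilon)$-hard family of teachers whose logits on every query are of this form.*

*Proof.* Take $t_0$ and $\Phi$ from Assumption 3.1 with exponent $s+1$. Choose $a$ with $2^a\ge G$ and $G2^{-a}\le\varepsilon/3$, and set $t=at_0$. To compute $f(\xi)$, apply $\Phi$ to the $a$ consecutive blocks of $\xi$, read the results as a binary integer, reduce modulo $G$, and add one. Since $\Phi$ is not constant, $f$ is onto.

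A query consists of $a$ independent random tuples, encoded as $t$ one-hot vectors $q^{(1)},\ldots,q^{(t)}\in\{0,1\}^{n_0}$. For a seed $\zeta$, put $\xi_i=\langle\zeta,q^{(i)}\rangle$. Let $\psi(q,v)$ place the vector $(1,q)$ in a block of coordinates reserved for $v$. The given logits are then linear in these features, with $n=\Theta(n_0)$ and $b=O(1)$. Only the weights depend on $\zeta$.

Suppose a learner violates hardness with $j<G$ guesses. Given a challenge from Assumption 3.1, group its tuples into queries and compute a label in $[G]$ from each group's $a$ challenge bits. Attach the ranking belonging to that label. For large $n_0$ there are enough tuples for training and for $n_0$ further test queries.

Run the learner and its rule within their time bounds. Accept if the rule succeeds on at least a $j/G+2\varepsilon/3$ fraction of the tests.

For a pseudorandom challenge, the examples come from the teacher with seed $\zeta$. By Hoeffding's inequality we accept with probability at least $2/3-o(1)$. For a uniform challenge, each test label is independent of the rule and its input, and takes each value with probability at most $1/G+2^{-a}$. Each test then succeeds with probability at most $j/G+\varepsilon/3$, so we accept with probability $o(1)$. This contradicts Assumption 3.1. ∎

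We now build the corpus for Theorem 3.2, with $t$ and $f$ from the lemma. We use two tokens and pad to length $L$. For a fixed pattern $x\in\{0,1\}^t$, the Hamming distance $\|\xi-x\|_1$ is an affine function of $\xi\in\{0,1\}^t$.

**First token.** The root logits are constant. There are $k-1$ documents with their own first tokens, the $r$th having probability $3\cdot4^{-r}$. The remaining probability $4^{-(k-1)}$ is split among $G$ groups, with masses $p_i$ proportional to $(1+2\eta)^{-i}$. We choose $\eta>0$ below.

**Second token.** Group $i$ contains a *head* document with logit zero. For every pattern $x$ with $f(x)\ne i$, it also contains a *block* of $m=m_{i,x}$ documents with logits
$$\ln(2K\omega_l)-\Lambda\|\xi-x\|_1\qquad(l=1,\ldots,m).$$
The numbers $\omega_l$ are distinct, lie in $[1/(2m),2/m]$ and sum to one. Choose $\Lambda>0$ with $2K\cdot2^te^{-\Lambda}\le\eta$.

The normalizer of group $i$ does not depend on the block sizes:
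$$Z_i=1+2K\sum_{x:f(x)\ne i}e^{-\Lambda\|\xi-x\|_1}\in
\begin{cases}[1,\ 1+\eta]&\text{if }i=f(\xi),\\ [1+2K,\ 1+2K+\eta]&\text{otherwise.}\end{cases}$$

**Order of the heads.** Head $i$ has probability $p_i/Z_i$. As $\eta\to0$, the share of head $f(\xi)$ in the total mass of the groups tends to $1/G>\theta$. Its ratio to every other head tends to $1+2K$. Both limits are uniform in $\xi$. Fix $\eta$ so that the share exceeds $\theta$ and the ratios exceed $K$.

The other heads appear in index order, because for $i<i'$,
$$\frac{p_i}{p_{i'}}\ge1+2\eta>\frac{1+2K+\eta}{1+2K}.$$

**Order of the blocks.** For every $\xi$, a document in a block of size $m$ has probability in $[c_1/m,c_2/m]$, where
$$c_1=\frac{Ke^{-\Lambda t}\min_i p_i}{1+2K+\eta},\qquad c_2=4K.$$
Enumerate the blocks of all groups. Make the first so large that $c_2/m$ is below every possible head probability. Make each later block more than $c_2/c_1$ times as large as its predecessor. The blocks then lie below all heads, in a fixed order. Within a block, the order is fixed by the numbers $\omega_l$.

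The complete ranking consists of the $k-1$ constant documents, head $f(\xi)$, the other heads in index order, and the blocks. Each constant document holds $3/4$ of the remaining probability, so the teacher is $\theta$-confident. We also have $P(d_k)\ge KP(d_{k+1})$.

The root has $k+G-1$ children, so a beam of that width scores every document. Lemma A.2 completes the proof. ∎

### A.3 Proof of Theorem 3.3

Take $t$ and $f$ from Lemma A.2 with $G=2$. Define
$$g(y)=\ln(1+e^{-y}),\qquad \tau=\ln(e\rho),\qquad y_0=\ln(2\rho),\qquad m=\lceil2\tau/g(y_0)\rceil.$$
Since $1/(3\rho)\le g(y_0)\le1/2$, we have $m\le7\rho\tau$. Set $C=9\cdot2^t$, $J=h-1$ and $J_0=m\,|f^{-1}(2)|$. The assumption $h\ge C\rho\tau$ gives $J>J_0$.

Assign $m$ of the indices $j\le J_0$ to each pattern $x\in f^{-1}(2)$, and for those indices set
$$y_j=y_0+(\ln J)\,\|\xi-x\|_1.$$
For $J_0<j\le J$, set $y_j=y_0+\tau+1$.

Let $\Gamma=\sum_{j\le J_0}g(y_j)$. A term with $x\ne\xi$ is at most $1/(2J)$. If $f(\xi)=2$, the terms with $x=\xi$ sum to $mg(y_0)\in[2\tau,2\tau+1/2]$. Hence
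$$\Gamma\le\tfrac12\ \text{ if }f(\xi)=1,\qquad 2\tau\le\Gamma\le2\tau+1\ \text{ if }f(\xi)=2.\tag{5}$$

**The tree.** The root has two children, a node $u_1$ and a document $B$. For $j\le J$, node $u_j$ has a document child $d_j$ with logit $y_j$ and a child $u_{j+1}$ with logit zero. The last node $T=u_{J+1}$ is a document. We pad all docIDs to length $J+1=h$.

Give $u_1$ logit zero, and give $B$ the logit
$$-\tau-\sum_{j\le J}y_j-\sum_{J_0<j\le J}g(y_j).$$
This is affine in $\xi$, because the last sum is constant. Since $P(u_{j+1}\mid u_j)=e^{-y_j-g(y_j)}$,
$$\ln\frac{P(B)}{P(T)}=\Gamma-\tau.$$
By (5), $P(T)>\rho P(B)$ if $f(\xi)=1$, and $P(B)>\rho P(T)$ if $f(\xi)=2$.

**Confidence.** For every $j\le J$, we have $P(u_{j+1})\le e^{-y_0}P(d_j)$. In particular, the probabilities $P(d_j)$ decrease. By (5),
$$P(B)\le e^{\tau+1}P(T)=e^{-y_0}P(d_J)\le e^{-y_0}P(d_j).$$
The probability outside $d_1,\ldots,d_j$ is therefore
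$$P(u_{j+1})+P(B)\le2e^{-y_0}P(d_j)=P(d_j)/\rho.$$

So the ranking begins with $d_1,\ldots,d_J$, each holding at least a $\theta$ share of the remaining probability. It ends with $T$ and $B$ in the order determined by $f(\xi)$, and the first of these also holds at least a $\theta$ share. The teacher is $\theta$-confident with $k=J+1=h$, and Lemma A.2 applies. ∎

### A.4 Proof of Proposition 4.1

**Part 1.** The loss is a sum of nonnegative cross-entropy terms. If it is below $\ln2$, every softmax gives the correct choice probability above $1/2$. That choice is then its unique maximum.

**Part 2.** We first show that $u^+$ is the unique child of $u$ with the largest logit. At the root this is the separation condition for $r=1$. For any other $u$, let $d_i$ be the earliest document below it. Then $u$ is unlisted at step $i$, so $u^+$ lies strictly below $e_i$ and the condition for step $i$ applies.

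It follows that $A=S$ on all exits. Moreover, $S(u)$ is the maximum of $S(d)$ over documents $d$ below $u$: increments of $S$ are nonpositive, and some child always has increment zero. Separation now says that $d_r$ uniquely maximizes $S$ outside $\{d_1,\ldots,d_{r-1}\}$.

At each depth, the at most $k$ prefixes of $d_1,\ldots,d_k$ have score at least $S(d_k)$, and every other prefix has a smaller score. Beam search of width $k$ keeps all of them and returns the list in order. Finally, scaling the logits by $\beta\to\infty$ sends every cross-entropy term to zero.

**Part 3.** The term $r=1$ of (1) equals $\ell_1$. For $r\ge2$ and $e\in\mathcal E_r$,
$$A(e)-\ln P(e)=-\sum_{u\text{ proper prefix of }e}\ln P(u^+\mid u).$$
Group these nodes $u$ by the index $i<r$ of the earliest document below them. Let $I(e)$ be the set of indices that occur, so that $|I(e)|\le h$.

The nodes of group $i$ lie on the path to $d_i$, and each $u^+$ continues along that path. The topmost one, $u_i$, contains none of $d_1,\ldots,d_{i-1}$, so $P(u_i)\le R_i$. The product of $P(u^+\mid u)$ over the group is therefore at least
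$$P(d_i\mid u_i)\ge P(d_i)/R_i=e^{-\ell_i}.$$
Consequently,
$$0\le A(e)-\ln P(e)\le\sum_{i\in I(e)}\ell_i.\tag{6}$$
Since $\sum_{e\in\mathcal E_r}P(e)=R_r$, the $r$th term of (1) is at most $\sum_{i\le r}\ell_i$. Summing over $r$ proves the claim.

**Part 4.** The hypothesis implies $\theta>1/2$. Each token of $d_r$ below $e_r$ has conditional probability at least $P(d_r)/R_r\ge\theta$, so its logit exceeds those of its siblings.

For exits, $P(e_r)\ge\theta R_r$ and $P(e)\le(1-\theta)R_r$ for $e\ne e_r$. This settles $r=1$, where $A(e)-\ln P(e)$ is the same for all exits. For $r\ge2$, inequality (6) gives
$$A(e_r)-A(e)\ge\ln\frac{\theta}{1-\theta}-h\ln\frac1\theta=\ln\frac{\theta^{h+1}}{1-\theta}>0.\qquad∎$$
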